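\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\tr}{\operatorname{tr}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Sharp Limits of Sparse SOS Relaxations\\ for Random Dense Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nie and Demmel proposed to bound dense polynomials from below by summations of
small sums of squares (SOS), each involving at most $k$ of the $n$ variables.
We determine the strength of such certificates on Gaussian random forms of any
fixed degree $2d\ge4$. For every $2d\le k\le n$, the best lower bound that they
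give on the unit sphere has order
\[
-\,n^d\big/\big(k^{d/2}+\min\{k^d,\sqrt{k\log n}\}\big).
\]
We find the exact leading constant when $k^{2d-1}\ll\log n$ and when
$(\log n)^{1/(d-1)}\ll k\ll n/\log n$. We also find the exact order when the
summands are arbitrary nonnegative forms, when each uses its own $k$ linear
forms, and when both are allowed. This gives the volume radii of all four cones
up to constant factors. In the random dense model of Nie and Demmel, taken with
standard normal entries, a finite bound requires SOS blocks of $\Omega(n)$
variables with high probability. For nonnegative blocks the threshold has order
$n^{d/(2d-1)}$.
\end{abstract}

{\bf Key words:} Polynomials, sum of squares (SOS), sparsity, random forms,
Gaussian width, volume of cones

\section{Introduction}

A standard way to prove that $\gamma$ is a lower bound for a polynomial $f$ on
$\re^n$ is to write $f-\gamma$ as a sum of squares (SOS) \cite{Las,Par}. When
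$\deg f=2d$, this is a semidefinite program with a matrix of order
$\binom{n+d}{d}$. Sparse relaxations \cite{WKKM,ND} avoid this large matrix by
asking for an identity
\begin{equation}\label{cert}
f(x)-\gamma=\sum_i s_i(x_{\Delta_i}),\qquad s_i\text{ is SOS},\quad |\Delta_i|\le k.
\end{equation}
Here $x_{\Delta_i}$ lists the variables indexed by the block $\Delta_i\subset[n]$.

Nie and Demmel \cite{ND} pointed out that \eqref{cert} also makes sense for
{\it dense} polynomials, since a monomial of $f$ has at most $2d$ variables. Using
all blocks of size four, they reported accurate solutions for random dense
quartics in $16$ to $23$ variables, beyond the reach of their dense computations.
This paper determines how far that idea can be taken.

There are three natural ways to strengthen \eqref{cert}. One can increase $k$,
allow every nonnegative polynomial as a summand, or let each summand choose its
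own linear coordinates. Accordingly, for $d\ge2$ and $2d\le k\le n$ we consider
four cones of forms of degree $2d$ in $n$ variables:
\begin{itemize}
\item $\Sigma_k$ consists of the sums of SOS forms, each in at most $k$ variables;
\item $P_k$ consists of the sums of nonnegative forms, each in at most $k$ variables;
\item $\Sigma_k^{\lin}$ and $P_k^{\lin}$ consist of the sums $\sum_ip_i(A_ix)$, where
$A_i\in\re^{k\times n}$ is arbitrary and $p_i$ is SOS or nonnegative, respectively.
\end{itemize}
The number of summands is not limited, and the blocks may depend on the input.
For each of these cones $K$ and each form $F$ of degree $2d$, put
\[
\tau_K(F)=\inf\{t\in\re:\ F+t\|x\|^{2d}\in K\}.
\]
Then $-\tau_K(F)$ is the lower bound that $K$ gives for $F$ on the unit sphere.
The sign of $\tau_K$ on the leading form of $f$, when nonzero, also decides
whether a certificate like \eqref{cert} exists for some $\gamma$
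(Lemma~\ref{lead}). We evaluate $\tau_K$ on the Gaussian form
\begin{equation}\label{G}
G(x)=\sum_{i_1,\dots,i_{2d}=1}^n g_{i_1\cdots i_{2d}}\,x_{i_1}\cdots x_{i_{2d}},
\end{equation}
where the entries of the tensor $g$ are independent standard normal variables.

\medskip\noindent
{\bf Prior work}\,
The orders of magnitude are known for $k=n$. Blekherman \cite{Ble} showed that the
normalized cones of nonnegative forms and of SOS forms have volume radii of order
$n^{-1/2}$ and $n^{-d/2}$. Bhattiprolu, Guruswami and Lee \cite{BGL} analyzed dense
SOS bounds for random tensors on the sphere.

Quantitative work on small blocks has mostly concerned quadratic forms, where
$\Sigma_k$ is the cone of matrices of factor width at most $k$ \cite{BCPT}.
Blekherman, Dey, Molinaro and Sun \cite{BDMS} estimated the distance between its
dual and the semidefinite cone. Song and Parrilo \cite{SP} used Gaussian widths to
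bound the number of small semidefinite constraints needed to approximate the
semidefinite cone. Their idea of estimating a width block by block is used in
Section~3. In higher degree, squares with few terms were studied in
\cite{AM,GKS}. Our simplest certificates use block diagonal dominance \cite{FV},
which underlies the block factor-width-two relaxations of \cite{ZSP}. We know of
no earlier matching estimates for the four cones above across the range
$2d\le k\le n$.

\medskip\noindent
{\bf Our contributions}\,
Fix $d\ge2$. We prove in Theorem~\ref{main} that, with probability
$1-e^{-\Omega(n)}$, the value $\tau_K(G)$ equals $n^d/\lambda_K$ up to factors
depending only on $d$. The quantity $\lambda_K$ is given in Table~\ref{tab}.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
summands & in $k$ variables & in $k$ linear forms\\ \hline
SOS & $k^{d/2}+\min\{k^d,\sqrt{k\log n}\}$ & $k^{d/2}+\sqrt{kn}$\\ \hline
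nonnegative & $k^{d-1/2}+\min\{k^d,\sqrt{k\log n}\}$ & $k^{d-1/2}+\sqrt{kn}$\\ \hline
\end{tabular}
\caption{The quantity $\lambda_K$, for $d\ge2$ and $2d\le k\le n$}
\label{tab}
\end{table}

In particular, SOS blocks come within a constant factor of the dense SOS bound
for $G$ only when $k=\Omega(n)$. This remains true with any number of blocks and
with a separate change of coordinates in each block.

For $\Sigma_k$, the cone used in \cite{ND}, Theorem~\ref{sharp} gives the leading
constant in two ranges of $k$. For quartics it says that
\[
\E\,\tau_{\Sigma_4}(G)\sim\frac{n^2}{\sqrt{12\pi}},\qquad\qquad
\E\,\tau_{\Sigma_k}(G)\sim\frac{n^2}{4\sqrt3\,k}\quad
\text{if }\ \log n\ll k\ll \frac n{\log n}.
\]

We give two applications. First, the volume radius of $K$, relative to that of
all nonnegative forms, has order $\lambda_K/n^{d-1/2}$. This extends Blekherman's
comparison to every block size $k\ge2d$. Second, we find the order of the block
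size needed for a finite bound in the random dense model of \cite{ND}. That paper
does not specify the distribution of its random matrix, and we take it to be
standard normal. For this choice, blocks of size four already fail on quartics
with probability above $0.98$ for every $n\ge16$.

\medskip\noindent
{\bf Outline}\,
Section~2 collects notation and tools. Section~3 bounds $\tau_K(G)$ from below.
Section~4 builds matching certificates and proves the main theorems. Section~5
contains the applications, and Section~6 discusses what remains open.

\section{Preliminaries}

Throughout, $d\ge2$ is fixed, $2d\le k\le n$, and $K$ is one of the four cones.
Except in Example~\ref{small}, $n$ is large in terms of $d$. The constants $c,C>0$
and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $d$. We write $a\ll b$
for $a/b\to0$ and $a\sim b$ for $a/b\to1$ as $n\to\infty$. ``With high probability''
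means with probability tending to one. The norm $\|\cdot\|$ is Euclidean for
vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a
set $T$ we write $x^T=\prod_{i\in T}x_i$.

A form $p$ of degree $j$ has a unique symmetric tensor $\hat p$ with
$p(x)=\langle\hat p,x^{\otimes j}\rangle$. A tensor $Y$ of order $2d$ defines the
linear functional $Y(p)=\langle Y,\hat p\rangle$. We put $\Gamma(p)=\E\,p(\xi)$, where
$\xi$ is a standard Gaussian vector, so $\Gamma(\|x\|^{2d})\sim n^d$. For $|T|=2d$, the
coefficient of $x^T$ in $G$ is written as $\sqrt{(2d)!}\,z_T$. The $z_T$ are
independent standard normal variables.

\subsection{Leading forms and diagonal dominance}

Each $K$ contains $\Sigma_k$, and hence the square of every monomial of degree $d$.
The function $\tau_K$ is subadditive and positively homogeneous, and enlarging $K$
can only decrease it.

Let $f^*_K$ be the supremum of all $\gamma$ in \eqref{cert}, with summands of the
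type allowed by $K$ but not necessarily homogeneous. Thus $f^*_{\Sigma_k}$ is the
bound of \cite{ND} with all blocks of size $k$, and $f^*_{\Sigma_n}$ is the dense
SOS bound.

\begin{lem}\label{lead}
Let $f$ have degree $2d$ and leading form $F$. If $F\notin K$, and in particular if
$\tau_K(F)>0$, then $f^*_K=-\infty$. If $\tau_K(F)<0$, then $f^*_K>-\infty$.
\end{lem}
\begin{proof}
Leading forms of nonnegative polynomials cannot cancel. So all summands in a
certificate have degree at most $2d$, and their parts of degree $2d$ show that
$F\in K$.

If $\tau_K(F)<0$, then $F-\epsilon\sum_ix_i^{2d}\in K$ for some $\epsilon>0$. For
$|\alpha|<2d$ and $\delta>0$, the polynomial
$f_\alpha x^\alpha+\delta\sum_{i:\alpha_i>0}x_i^{2d}+t$ is SOS for large $t$. This is
Hurwitz's SOS form of the arithmetic-geometric mean inequality (see \cite{Rez}),
after scaling the variables. Each such polynomial has fewer than $2d$ variables.
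Summing over $\alpha$ with $\delta$ small gives a certificate.
\end{proof}

\begin{lem}\label{dom}
Let $u_a$, $a\in\mathcal A$, be vectors of monomials of degree $d$ such that
$\|x\|^{2d}-\sum_a\|u_a\|^2$ has nonnegative coefficients. Suppose that
$F=\sum_{a,b}F_{ab}$ and that the numbers $c_{ab}\ge0$ satisfy
\begin{equation}\label{pair}
F_{ab}+\tfrac12c_{ab}\big(t\|u_a\|^2+t^{-1}\|u_b\|^2\big)\in K\qquad\text{for all }t>0.
\end{equation}
Then, for all weights $\theta_a>0$,
\[
\tau_K(F)\le\max_a\sum_b\frac{\theta_b}{\theta_a}\cdot\frac{c_{ab}+c_{ba}}2 .
\]
\end{lem}
\begin{proof}
Sum \eqref{pair} with $t=\theta_b/\theta_a$, and add nonnegative multiples of squared
monomials.
\end{proof}

We take $\theta_a=1$ unless stated otherwise. If $F_{ab}=u_a^{\top}Au_b$ and
$c_{ab}=\|A\|$, then the form in \eqref{pair} is a sum of squares of linear
combinations of the entries of $u_a$ and $u_b$.

\subsection{Gaussian estimates}

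The first three facts below can be found in \cite{Ver}, and the fourth in \cite{Jan}.
\begin{description}
\item[(F1)] A $\kappa$-Lipschitz function $X$ of a standard Gaussian vector satisfies
$\Pr(|X-\E X|>t)\le2e^{-t^2/2\kappa^2}$. For $m$ such functions,
$\E\max_iX_i\le\max_i\E X_i+\kappa\sqrt{2\log m}$.
\item[(F2)] For an $r\times r'$ standard Gaussian matrix with $r\le r'$, the largest
singular value has mean at most $\sqrt{r'}+\sqrt r$. The smallest has mean at least
$\sqrt{r'}-\sqrt r$.
\item[(F3)] Take $1/(4d)$-nets of the unit balls of $2d$ normed spaces of dimension
at most $D$. They can be chosen so that their product has at most $e^{CD}$ points.
The supremum of a seminorm of a $2d$-linear map over the unit balls is at most
twice its maximum over this product.
\item[(F4)] A form $p$ of degree $j$ satisfies $j!\,\|\hat p\|_F^2\le\Gamma(p^2)$, since
the left side is the squared norm of its top Hermite component. The Gaussian
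$L^1$ and $L^2$ norms are equivalent on polynomials of degree at most $2d$, with
constants independent of the dimension. Hence $\|\hat p\|_F\lesssim\Gamma(p)$ for
every nonnegative form $p$ of degree $2d$.
\item[(F5)] (Bandeira, Boedihardjo and van Handel \cite[Theorem~2.10]{BBvH}.) Let $H$
be a symmetric matrix of order $D\to\infty$ with centered, jointly Gaussian entries
and $\E H^2=I$. Suppose that the covariance matrix of its entries has norm
$o((\log D)^{-3})$. Then $\E\|H\|\to2$, and the expected spectral distribution of $H$
converges to the semicircle law on $[-2,2]$.
\end{description}
We also use a consequence of Jensen's inequality: the expected seminorm of a
centered Gaussian vector does not increase when its covariance decreases in the
semidefinite order.

\section{Limits of the sparse relaxations}

For a linear functional $Y$ on forms of degree $2d$, define
\[
\|Y\|_K=\sup\{|Y(p)|:\ p\in K,\ \Gamma(p)\le1\}.
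\]
It suffices to take this supremum over single small summands $p$. By (F4),
$\|Y\|_K$ is a $C$-Lipschitz function of a tensor $Y$. We will find functionals that
have small norm and take large values on $G$.

\subsection{The width of one block}

Put $w=k^{d/2}$ if $K$ has SOS summands, and $w=k^{d-1/2}$ if it has nonnegative
summands.

\begin{thm}\label{one}
If $n=k$, then $\E\|g\|_K\lesssim w$.
\end{thm}
\begin{proof}
{\it SOS summands.} Let $p$ be a form of degree $d$. Then $g(p^2)$ is the average of
$\langle g^\pi,\hat p\otimes\hat p\rangle$ over the permutations $\pi$ of the $2d$ tensor
slots. Each $g^\pi$ is a standard Gaussian $k^d\times k^d$ matrix. By (F2) and (F4),
$\E\|g\|_K\le2k^{d/2}$.

{\it Nonnegative summands.} We build a probability measure whose moments correlate
with $g$. Put $m=2d-1$. Let $y_1,\dots,y_m$ be independent and uniform on the sphere
of radius $\sqrt k$ in $\re^k$, and set
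\[
U=y_1+\dots+y_m,\qquad v=k^{-m/2}g(y_1,\dots,y_m,\cdot)\in\re^k,\qquad
Y=\E_y\,(U+v)^{\otimes2d}.
\]
For every $g$ and every nonnegative $p$, we have $Y(p)=\E_y\,p(U+v)\ge0$. Write
$Y=Y_0+\dots+Y_{2d}$ for the Hermite expansion of $Y$ as a polynomial in $g$. For
fixed $y$, the vector $v$ is linear in $g$ and standard Gaussian. So we may expand in
$v$ and then average over $y$.

The constant term is $Y_0(p)=\E\,p(U+\xi)$. The vector $U+\xi$ is rotation invariant
and $\E\|U+\xi\|^{2d}\lesssim k^d$. Hence $Y_0(p)\lesssim\Gamma(p)$ for nonnegative $p$.

The linear term is
\[
Y_1(p)=2d\;\E_{y,\xi}\big\langle\hat p,(U+\xi)^{\otimes m}\otimes v\big\rangle .
\]
Since $v$ is odd in each $y_i$, the only terms of $(U+\xi)^{\otimes m}$ that contribute
are the $m!$ terms containing every $y_i$ once. As $\E\,y_iy_i^{\top}=I$, we get
$Y_1(p)=(2d)!\,k^{-m/2}g(p)$.

For the higher terms, let $(y',\xi')$ be an independent copy of $(y,\xi)$. Put
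$X=U+\xi$ and $X'=U'+\xi'$. For fixed $y,y'$, the vectors $v,v'$ have cross-covariance
$\rho I$, where $\rho=\prod_i(y_i\cdot y_i'/k)$. The covariance formula for Hermite
components gives
\[
\E\|Y_j\|_F^2=\frac1{j!}\,
\E\Big[\rho^j\,(\nabla_X\cdot\nabla_{X'})^j(X\cdot X')^{2d}\Big].
\]
Here $(\nabla_X\cdot\nabla_{X'})(X\cdot X')^l=l(k+l-1)(X\cdot X')^{l-1}$. By rotation
invariance, every fixed $L^r$ norm of $X\cdot X'$ is $O(\sqrt k)$, and every fixed
$L^r$ norm of $\rho$ is $O(k^{-m/2})$. The Cauchy--Schwarz inequality now gives
\[
\E\|Y_j\|_F^2\lesssim k^{-jm/2}\,k^j\,k^{(2d-j)/2}=k^{d-j(d-1)}\le1\qquad(j\ge2),
\]
where the last step uses $d\ge2$.

Combining $Y(p)\ge0$ with (F4), we obtain, for all nonnegative $p$ at once,
\[
-g(p)\lesssim k^{m/2}\Big(1+\sum_{j\ge2}\|Y_j\|_F\Big)\Gamma(p).
\]
Apply the same argument to $-g$ and take expectations.
\end{proof}

\begin{remark}
A general way to pass from volumes to such widths is the $MM^*$ estimate, which
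Aubrun, Szarek and Ye \cite{ASY} used for separable states. It loses a logarithmic
factor. The explicit measure above avoids this loss.
\end{remark}

\subsection{The width of all blocks}

\begin{lem}\label{all}
For $K\in\{\Sigma_k,P_k\}$ we have $\E\|g\|_K\lesssim w+\sqrt{k\log n}$. For
$K\in\{\Sigma_k^{\lin},P_k^{\lin}\}$ we have $\E\|g\|_K\lesssim w+\sqrt{kn}$.
\end{lem}
\begin{proof}
There are at most $n^k$ coordinate blocks, so the first claim follows from
Theorem~\ref{one} and (F1).

For the second, write a summand as $p(Ax)$, where $A\in\re^{k\times n}$ has orthonormal
rows. Then $\Gamma(p\circ A)=\Gamma(p)$ and $g(p\circ A)=(A^{\otimes2d}g)(p)$. Let
$\|\cdot\|_*$ be the seminorm in $k$ variables from Theorem~\ref{one}. We get
\[
\|g\|_K\le\sup_{\|A_1\|,\dots,\|A_{2d}\|\le1}\|(A_1\otimes\cdots\otimes A_{2d})g\|_* .
\]
For fixed $A_i$, the Gaussian tensor on the right has covariance at most $I$. Its
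seminorm therefore has mean $O(w)$, and it is $C$-Lipschitz in $g$. By (F3), it is
enough to consider $e^{Ckn}$ tuples $(A_i)$. Now apply (F1).
\end{proof}

\subsection{Lower bound analysis}

\begin{thm}\label{lower}
For all four cones, $\E\,\tau_K(G)\gtrsim n^d/\lambda_K$. Moreover,
\begin{equation}\label{low1}
\E\,\tau_{\Sigma_k}(G)\ge(1-o(1))\,\frac{\sqrt{2/\pi}\;n^d}{\sqrt{(2d)!}\,\binom{k-d}{d}} .
\end{equation}
If $k^{d-1}\gg\log n$, then also
\begin{equation}\label{low2}
\E\,\tau_{\Sigma_k}(G)\ge(1-o(1))\,\frac{n^d}{2\sqrt{(2d)!\binom kd}} .
\end{equation}
\end{thm}
\begin{proof}
We use two functionals that vanish on all monomials with a repeated variable. They
are given by $Y'(x^T)=z_T$ and $Y''(x^T)=\operatorname{sign}z_T$. Let $Y$ be either one.
Then $Y(\|x\|^{2d})=0$. Applying $Y$ to $G+t\|x\|^{2d}\in K$ and letting
$t\downarrow\tau_K(G)$ gives
\[
Y(G)\le\|Y\|_K\big(\Gamma(G)+\tau_K(G)\,\Gamma(\|x\|^{2d})\big).
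\]
The last factor is nonnegative, and $\E\,\Gamma(G)=0$. Also, $Y(G)$ is a sum of
$\binom n{2d}$ independent, identically distributed nonnegative variables. So
$(\E\sqrt{Y(G)})^2\sim\E\,Y(G)$ by the law of large numbers. Taking square roots and
using the Cauchy--Schwarz inequality, we find
\begin{equation}\label{dual}
\E\,\tau_K(G)\ge(1-o(1))\frac{n^d}{\sqrt{(2d)!}}
\max\left\{\frac1{\E\|Y'\|_K},\ \frac{\sqrt{2/\pi}}{\E\|Y''\|_K}\right\}.
\end{equation}

Up to a constant factor, $Y'$ is the tensor $g$ with all entries that have a repeated
index set to zero. So $\E\|Y'\|_K\lesssim\E\|g\|_K$. A form in $k$ variables has at most
$k^{2d}$ coefficients, so (F4) gives
\begin{equation}\label{l1}
\sum_\alpha|p_\alpha|\lesssim k^d\,\Gamma(p)\qquad\text{for all }p=\sum_\alpha p_\alpha x^\alpha\in P_k .
\end{equation}
Hence $\|Y''\|_K\lesssim k^d$ for $K\in\{\Sigma_k,P_k\}$. Together with Lemma~\ref{all},
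this proves the first claim.

For the constants, let $p$ be a form of degree $d$ in the variables of a $k$-set $S$.
Let $\mathbf p$ be its vector of coefficients on the monomials $x^I$ with $|I|=d$. Under
$\Gamma$, these monomials are orthonormal and are orthogonal to the other monomials of
degree $d$. Thus $\Gamma(p^2)\ge\|\mathbf p\|^2$. Also
$Y(p^2)=\mathbf p^{\top}M^S(Y)\mathbf p$, where $M^S(Y)_{IJ}=Y(x^{I\cup J})$ for disjoint
$I,J$, and the other entries are zero. Therefore
\[
\|Y\|_{\Sigma_k}\le\max_{|S|=k}\|M^S(Y)\|.
\]
Each row has at most $\binom{k-d}d$ nonzero entries. This gives
$\|Y''\|_{\Sigma_k}\le\binom{k-d}d$, and \eqref{low1} follows from \eqref{dual}.

Next, $\E\,M^S(Y')^2=\binom{k-d}dI$. Each $z_T$ fills $\binom{2d}d$ entries, so the
covariance matrix of the entries has norm $\binom{2d}d$. If $k\to\infty$, then (F5) and
(F1) give
\[
\E\|Y'\|_{\Sigma_k}\le(2+o(1))\tbinom kd^{1/2}+C\sqrt{k\log n}.
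\]
The last term is negligible when $k^{d-1}\gg\log n$. This proves \eqref{low2}.
\end{proof}

\section{Matching sparse certificates}

We now bound $\tau_K(G)$ from above. A fixed partition of the variables gives the
terms $w$ and $\sqrt{kn}$ in Table~\ref{tab}. The logarithmic term and the leading
constants come from averaging over overlapping blocks.

\subsection{Certificates from a partition}

\begin{thm}\label{part}
We have
\[
\E\,\tau_{\Sigma_k}(G)\lesssim\frac{n^d}{k^{d/2}},\qquad
\E\,\tau_{P_k}(G)\lesssim\frac{n^d}{k^{d-1/2}},\qquad
\E\,\tau_{\Sigma_k^{\lin}}(G)\lesssim\frac{n^d}{\sqrt{kn}}.
\]
For all four cones, $\tau_K(G)$ is a $C(n/k)^{d/2}$-Lipschitz function of $g$.
\end{thm}
\begin{proof}
Put $h=\lfloor k/2d\rfloor$. Split $x$ into $q=\lceil n/h\rceil$ groups
$x_{(1)},\dots,x_{(q)}$ of at most $h$ variables. For $a\in[q]^d$, let
$u_a=x_{(a_1)}\otimes\cdots\otimes x_{(a_d)}$. Then $\sum_a\|u_a\|^2=\|x\|^{2d}$ and
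\begin{equation}\label{blocks}
G=\sum_{a,b}u_a^{\top}g_{ab}u_b,
\end{equation}
where the $g_{ab}$ are disjoint blocks of $g$. Each term involves at most $k$ variables.

For $\Sigma_k$, use Lemma~\ref{dom} with $c_{ab}=\|g_{ab}\|$. Each row sum in that lemma
has mean $O(q^dh^{d/2})$ and is $q^{d/2}$-Lipschitz in $g$. By (F1), taking the maximum
over the rows adds only $O(q^d)$. This proves the first bound.

For $P_k$, let $c_{ab}$ be the maximum of $g_{ab}$, viewed as a $2d$-linear form, over
unit vectors. Then $|u_a^{\top}g_{ab}u_b|\le c_{ab}\|u_a\|\|u_b\|$, so \eqref{pair} holds.
By (F3) and (F1), $\E\,c_{ab}\lesssim\sqrt h$. The same row estimate gives
$O(q^d\sqrt h)$, which is the second bound.

For $\Sigma_k^{\lin}$, use instead the $n^{d-2}q$ vectors
\[
u_a=x_{i_1}\cdots x_{i_{d-2}}\;x_{(j)}\otimes x,\qquad a=(i_1,\dots,i_{d-2},j).
\]
Again $\sum_a\|u_a\|^2=\|x\|^{2d}$, and \eqref{blocks} holds with disjoint blocks of order
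at most $hn$. A linear combination of the entries of $u_a$ has the form
$x_{i_1}\cdots x_{i_{d-2}}\,x_{(j)}^{\top}Ax$. It depends on at most $d-2+2h$ linear forms.
Since $2(d-2+2h)\le2dh\le k$, condition \eqref{pair} holds with $c_{ab}=\|g_{ab}\|$. The
row estimate gives $O(n^{d-2}q\sqrt{hn})$, which is the third bound.

Finally, the first construction shows that $\tau_K\le q^{d/2}\|g\|_F$ for every tensor
$g$. The Lipschitz bound follows by subadditivity.
\end{proof}

\subsection{Averaging over blocks}

Let $h\ge1$ and $L\ge2d$ be integers with $Lh\le k$. Form $q=\lfloor n/h\rfloor$ groups
of exactly $h$ variables. Call a set of variables {\it transversal} if its elements lie
in distinct groups. Put
\[
G_1=\sqrt{(2d)!}\sum_{|T|=2d,\ T\text{ transversal}}z_Tx^T,\qquad G_2=G-G_1.
\]

\begin{lem}\label{rest}
We have $\E\,\tau_{\Sigma_k}(G_2)\lesssim q^{d-1/2}h^{d/2}$.
\end{lem}
\begin{proof}
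Put the leftover variables into a group $q+1$, and use \eqref{blocks} with
$a,b\in[q+1]^d$. Call $a$ {\it special} if it has a repeated entry or an entry $q+1$.
There are $O(q^{d-1})$ special indices. The form $G_2$ consists of the terms in which $a$
or $b$ is special, or $a$ and $b$ share an entry.

Apply Lemma~\ref{dom} to these terms, with $\theta_a=\sqrt q$ for special $a$ and
$\theta_a=1$ otherwise. In every row, the ratios $\theta_b/\theta_a$ that occur have sum
$O(q^{d-1/2})$ and sum of squares $O(q^d)$. By (F1) and (F2), the largest row sum has
mean $O(q^{d-1/2}h^{d/2}+q^{d/2}\sqrt{\log q})$. Since $d\ge2$, the first term dominates.
\end{proof}

For the rest of this section, $a$ and $b$ denote $d$-element subsets of $[q]$. Let $u_a$
list the $h^d$ monomials $x^I$ that take one variable from each group in $a$. Define
the $h^d\times h^d$ matrix $M_{ab}=(z_{I\cup J})_{I,J}$ if $a\cap b=\emptyset$, and put
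$M_{ab}=0$ otherwise. Let
\[
s^2=\binom{L-d}{d}h^d .
\]

\begin{lem}\label{avg}
For every $L$-set $S\subset[q]$, let $W^S=(W^S_{ab})_{a,b\subset S}$ be positive
semidefinite. Let $\alpha,\beta>0$, and write the average of $W^S_{ab}$ over all
$S\supset a\cup b$ as
\[
\alpha\,\mathbf 1_{a=b}\,I+\beta M_{ab}+e_{ab}.
\]
Then
\[
\tau_{\Sigma_k}(G_1)\le\frac{n^d}{\sqrt{(2d)!}\;\beta s^2}
\Big(\alpha+d!\tbinom Ld\max_{a,b}\|e_{ab}\|\Big).
\]
\end{lem}
\begin{proof}
Put $N_j=\binom{q-j}{L-j}$. The form $\sum_S\sum_{a,b\subset S}u_a^{\top}W^S_{ab}u_b$ lies in
$\Sigma_k$. It equals
\[
N_d\,\alpha\sum_a\|u_a\|^2+\frac{N_{2d}\,\beta\binom{2d}d}{\sqrt{(2d)!}}\,G_1+F,
\qquad F=\sum_{a,b}N_{|a\cup b|}\,u_a^{\top}e_{ab}u_b .
\]
The form $\|x\|^{2d}/d!-\sum_a\|u_a\|^2$ is a nonnegative combination of squared
monomials. Counting pairs $(b,S)$ gives $\sum_bN_{|a\cup b|}=N_d\binom Ld$. So
Lemma~\ref{dom} yields $\tau_{\Sigma_k}(-F)\le N_d\binom Ld\max\|e_{ab}\|$. By subadditivity,
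\[
\frac{N_{2d}\,\beta\binom{2d}d}{\sqrt{(2d)!}}\;\tau_{\Sigma_k}(G_1)
\le N_d\Big(\frac\alpha{d!}+\tbinom Ld\max\|e_{ab}\|\Big).
\]
It remains to use $N_d/N_{2d}=\binom{q-d}d/\binom{L-d}d\le n^d/(d!\,s^2)$.
\end{proof}

\subsection{Small blocks}

When $k$ is small, some blocks have coefficients whose signs are strongly aligned with
those of a single square. We favor these blocks by weighting them with a likelihood
ratio, as in moment arguments for planted models.

\begin{thm}\label{smallk}
There is a constant $c_0>0$ with the following property. If $k\le\log n$,
$0<\mu\le\sqrt{\pi/2}$ and $\mu^2k^{2d-1}\le c_0\log n$, then
\[
\E\,\tau_{\Sigma_k}(G)\le(1+o(1))\,\frac{n^d}{\sqrt{(2d)!}\;\mu\binom{k-d}d}.
\]
\end{thm}
\begin{proof}
Take $h=1$, $q=n$ and $L=k$. Define
\[
\ell(t)=1+\mu\big(2\max\{t,0\}-\sqrt{2/\pi}\,\big).
\]
Then $\ell\ge0$, $\E\,\ell(z_T)=1$ and $\ell(t)-\ell(-t)=2\mu t$. Put $r=36d$. The binomial
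expansion shows that $\E\,\ell(z_T)^j\le e^{C\mu^2}$ for $j\le r$.

Let $\sigma\in\{\pm1\}^n$ be uniform, and write $\sigma^T=\prod_{i\in T}\sigma_i$. Set
\[
\Lambda_S(\sigma)=\prod_{T\subset S,\ |T|=2d}\ell(\sigma^Tz_T),\qquad
W^S_{ab}=\E_\sigma\big[\Lambda_S(\sigma)\,\sigma^a\sigma^b\big].
\]
Each $W^S$ is positive semidefinite. Fix $a,b$ and put $U=a\cup b$. Let $\overline W$ be the
mean of $W^S_{ab}$, conditional on $z_U$ if $|U|=2d$. Then $\overline W=1$ if $a=b$,
$\overline W=\mu z_U$ if $a\cap b=\emptyset$, and $\overline W=0$ otherwise. So we use
Lemma~\ref{avg} with $\alpha=1$ and $\beta=\mu$. The error $e_{ab}$ is the average of
$W^S_{ab}-\overline W$ over $S\supset U$.

To estimate it, choose independent uniform $k$-sets $S_1,\dots,S_r\supset U$. Then
\[
\E\,e_{ab}^{\,r}=\E_{S_1,\dots,S_r}\,\E_z\prod_{l=1}^r\big(W^{S_l}_{ab}-\overline W\big).
\]
If some $S_l\setminus U$ meets none of the other sets, its factor is conditionally centered
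and independent of the others. In that case the inner expectation is zero. Otherwise
\[
i:=\sum_l|S_l\setminus U|-\Big|\bigcup_lS_l\setminus U\Big|\ \ge\ r/2 .
\]
Draw the elements of the sets one at a time. There are at most $rk$ draws, and each repeats
an earlier one with conditional probability at most $rk/(n-k)$. Hence a given value of
$i$ has probability at most $(2r^2k^2/n)^i$.

We have $|W^S_{ab}|\le\E_\sigma\Lambda_S$ and $|\overline W|\le\E_\sigma\Lambda_U$. So the product
is bounded in absolute value by a sum of $2^r$ averages of products of factors
$\ell(\pm z_T)$. In the expectation of such a product, a set $T$ that occurs at most once
contributes $1$. Any other $T$ contributes at most $e^{C\mu^2}$, by H\"older's inequality.
At most $i+2d$ variables lie in two of the $S_l$, so at most $r(i+2d)k^{2d-1}$ sets $T$ occur
more than once. For small $c_0$, the inner expectation is therefore at most
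$2^rn^{(i+2d)/2}$. It follows that
\[
\E\,e_{ab}^{\,r}\le2^rn^d\sum_{i\ge r/2}\Big(\frac{2r^2k^2}{\sqrt n}\Big)^i
\lesssim n^{d-r/6}=n^{-5d}.
\]
There are at most $n^{2d}$ pairs $(a,b)$, so $\E\max|e_{ab}|\lesssim n^{-1/12}$. Since
$\binom kd\le(\log n)^d$, the error term in Lemma~\ref{avg} has mean $o(1)$. By
Lemma~\ref{rest}, $G_2$ contributes $O(n^{d-1/2})$, which is negligible.
\end{proof}

\subsection{Large blocks}

For large $k$, we take the squares from the top of the spectrum of each block.

\begin{thm}\label{largek}
If $(\log n)^{1/(d-1)}\ll k\ll n/\log n$, then
\[
\E\,\tau_{\Sigma_k}(G)\le(1+o(1))\,\frac{n^d}{2\sqrt{(2d)!\binom kd}}.
\]
\end{thm}
\begin{proof}
Fix $0<\epsilon<1$ and a smooth function $\varphi:\re\to[0,1]$ supported in $[2-\epsilon,3]$,
with $\varphi(2)=1$. Constants $C_\varphi$ depend only on $\varphi$ and $d$. Fix a large $L$ and put
$h=\lfloor k/L\rfloor$. Define
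\[
M^S=(M_{ab})_{a,b\subset S},\qquad W^S=\varphi(M^S/s).
\]
These matrices have order $D=\binom Ldh^d$, and $0\preceq W^S\preceq I$. We have
$\E(M^S)^2=s^2I$, and each $z_T$ occurs in at most $\binom{2d}d$ entries. So (F5) applies to
$M^S/s$. Since $h^d\gg\log n$, facts (F1) and (F2) also give
\begin{equation}\label{maxM}
\E\max_{a,b}\|M_{ab}\|^4\lesssim h^{2d}.
\end{equation}

{\it The mean.} A sign change $\sigma$ of the variables sends $z_T$ to $\sigma^Tz_T$ and preserves
the law of $z$. It multiplies the entry $(I,J)$ of $W^S$ by $\sigma^I\sigma^J$. Hence $\E W^S$ is
diagonal. Permuting the groups, and the variables within groups, shows that $\E W^S=\alpha I$.
By (F5), $\alpha$ tends to the integral $\alpha_0>0$ of $\varphi$ against the semicircle law. Note
that $\alpha_0$ does not depend on $L$.

{\it The conditional mean.} Let $a,b\subset S$ be disjoint. Let $\zeta$ be the vector of the
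$z_T$ that occur in $M_{ab}$, and put $\Psi(\zeta)=\E[W^S_{ab}\mid\zeta]$. Write
$M^S=M'+M(\zeta)$, where $M(\zeta)$ contains all entries from $\zeta$ and $M'$ is independent of
$\zeta$. The nonzero blocks of $M(\zeta)$ join complementary subsets of $a\cup b$. Hence
$\|M(\zeta)\|\le\max_{a',b'}\|M_{a'b'}\|$.

For symmetric $A,B$, the third derivative of $t\mapsto e^{\mathrm i(A+tB)}$ has norm at most
$\|B\|^3$, by Duhamel's formula. By Fourier inversion, the third derivative of
$\varphi(A+tB)$ has norm at most $C_\varphi\|B\|^3$. So $\Psi$ differs from its Taylor polynomial
of degree two at $\zeta=0$ by at most $C_\varphi\|M(\zeta)\|^3/s^3$.

Changing the signs of one whole group in $a$ shows that $\Psi$ is odd. Thus this Taylor
polynomial is linear. General sign changes show that its entry $(I,J)$ is a multiple of
$z_{I\cup J}$. Permutations show that the multiple $\beta$ is the same for all $S,a,b,I,J$.
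Therefore
\begin{equation}\label{cond}
\E[W^S_{ab}\mid\zeta]=\beta M_{ab}+R_{ab},\qquad
\|R_{ab}\|\le C_\varphi s^{-3}\max_{a',b'}\|M_{a'b'}\|^3 .
\end{equation}

{\it The value of $\beta$.} The support of $\varphi$ gives
$\E\tr(W^SM^S)\ge(2-\epsilon)s\alpha D$. On the other hand, \eqref{cond} gives
\[
\E\tr(W^SM^S)=\beta Ds^2+\sum_{a\cap b=\emptyset}\E\langle R_{ab},M_{ab}\rangle .
\]
The sum has $Ds^2/h^{2d}$ terms. By \eqref{maxM}, each is at most $C_\varphi h^{3d}/s^3$ in
absolute value. Since $s^2\asymp L^dh^d$, we conclude that
\begin{equation}\label{beta}
\beta s\ge(2-\epsilon)\alpha-C_\varphi L^{-d}.
\end{equation}
In particular, $\beta>0$ when $L$ and $n$ are large.

{\it The fluctuations.} Fix any $a,b$, and condition on $\zeta$ if they are disjoint. Put
$r=\lfloor(q-2d)/L\rfloor$. Choose uniformly $r$ sets $S_l\supset a\cup b$ of size $L$ that are
disjoint outside $a\cup b$. For each such choice, the matrices $W^{S_l}_{ab}$ are
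conditionally independent and have norm at most one. By the matrix Hoeffding inequality
\cite{Tro}, their average differs from its conditional mean by more than $t$ with probability
at most $2h^de^{-crt^2}$. For $j=\lceil\log n\rceil$, this difference has $L^j$ norm
$O(\sqrt{\log n/r})$.

The average over all $S\supset a\cup b$ is the mean of these averages over the choice of the
$S_l$; this is Hoeffding's device for $U$-statistics \cite{Hoe}. So it obeys the same $L^j$
bound. Taking the maximum over at most $n^{2d}$ pairs costs a constant factor. Adding the
remainders in \eqref{cond}, we see that the errors of Lemma~\ref{avg} satisfy
\[
\E\max_{a,b}\|e_{ab}\|\le C\sqrt{\log n/r}+C_\varphi L^{-3d/2}=o(1)+C_\varphi L^{-3d/2}.
\]
Here we used $r\sim n/k\gg\log n$.

Lemma~\ref{avg} and \eqref{beta} now give
\[
\E\,\tau_{\Sigma_k}(G_1)\le\frac{n^d}{\sqrt{(2d)!}\;s}\cdot
\frac{\alpha_0+C_\varphi L^{-d/2}+o(1)}{(2-\epsilon)\alpha_0-C_\varphi L^{-d}-o(1)} .
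\]
Also $s^2\ge(1-C/L-o(1))\binom kd$. Since $q\to\infty$, Lemma~\ref{rest} shows that $G_2$
contributes $o(n^d/k^{d/2})$. Let $n\to\infty$, then $L\to\infty$, and then $\epsilon\to0$.
\end{proof}

\subsection{The main theorems}

\begin{thm}\label{main}
Fix $d\ge2$, and let $n$ be large. For every $2d\le k\le n$ and every
$K\in\{\Sigma_k,P_k,\Sigma_k^{\lin},P_k^{\lin}\}$, the Gaussian form \eqref{G} satisfies
\[
\E\,\tau_K(G)\asymp n^d/\lambda_K,
\]
with $\lambda_K$ as in Table~\ref{tab}. Moreover, for all $\epsilon>0$,
\[
\Pr\big(|\tau_K(G)-\E\,\tau_K(G)|>\epsilon\,\E\,\tau_K(G)\big)\le2e^{-c\epsilon^2n}.
\]
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{lower}. For the upper bound, it suffices to prove
$\E\,\tau_K(G)\lesssim n^d/\lambda$ for each of the two terms $\lambda$ of $\lambda_K$. The terms $w$
and $\sqrt{kn}$ are covered by Theorem~\ref{part} and the inclusions between the cones. The
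remaining term is $\min\{k^d,\sqrt{k\log n}\}$. If $k>\log n$, it is at most $k\le w$. If
$k\le\log n$, apply Theorem~\ref{smallk} with $\mu^2=\min\{\pi/2,\ c_0k^{1-2d}\log n\}$.

In all four cases, $\lambda_K\lesssim k^{d/2}n^{(d-1)/2}$. So $\E\,\tau_K(G)$ is at least $c\sqrt n$
times the Lipschitz constant in Theorem~\ref{part}. Now use (F1).
\end{proof}

\begin{thm}\label{sharp}
Fix $d\ge2$, and let $n\to\infty$ with $k=k(n)\ge2d$. The Gaussian form \eqref{G} satisfies
\[
\E\,\tau_{\Sigma_k}(G)\sim\frac{n^d}{\sqrt{(2d)!}}\times
\begin{cases}
\sqrt{2/\pi}\;\binom{k-d}{d}^{-1}&\text{if }k^{2d-1}\ll\log n,\\[6pt]
\frac12\binom kd^{-1/2}&\text{if }(\log n)^{1/(d-1)}\ll k\ll n/\log n.
\end{cases}
\]
\end{thm}
\begin{proof}
For the first case, combine \eqref{low1} with Theorem~\ref{smallk} for $\mu=\sqrt{\pi/2}$. For
the second, combine \eqref{low2} with Theorem~\ref{largek}.
\end{proof}

\begin{remark}
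The first certificate in Theorem~\ref{part} uses only $O((n/k)^{2d})$ blocks, chosen without
looking at $G$. Once $k^{d-1}\ge\log n$, using all $\binom nk$ blocks improves its expected bound
by at most a constant factor.
\end{remark}

\section{Applications}

\subsection{Volumes of the cones}

Let $V$ be the space of forms $p$ of degree $2d$ with $\Gamma(p)=0$, or equivalently with mean
zero on the sphere. Its dimension is $\nu\asymp n^{2d}$. As in \cite{Ble}, we compare cones
through their sections
\[
\overline K=\{p\in V:\ \|x\|^{2d}+p\in K\}.
\]
Note that $P_n$ is the cone of all nonnegative forms.

\begin{cor}
For fixed $d\ge2$, large $n$, all $2d\le k\le n$ and all four cones,
\[
\left(\frac{\operatorname{vol}\overline K}{\operatorname{vol}\overline{P_n}}\right)^{1/\nu}
\asymp\frac{\lambda_K}{n^{d-1/2}}.
\]
\end{cor}
\begin{proof}
We use the inequalities of Jensen and Urysohn, as Blekherman does. Give forms the norm
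$\|\hat p\|_F$. Then $V$ is the orthogonal complement of $\|x\|^{2d}$. Let $\varrho$ be the radius
of the ball in $V$ with the same volume as $\overline K$. Since $\lambda_{P_n}\asymp n^{d-1/2}$, it
suffices to prove $\varrho\asymp\lambda_K$.

The projection $G_0$ of $G$ onto $V$ is standard Gaussian. It differs from $G$ by a centered
random multiple of $\|x\|^{2d}$, so $\E\,\tau_K(G_0)=\E\,\tau_K(G)$. The gauge of $\overline K$ is
$\tau_K$. Integration in polar coordinates and Jensen's inequality give
$\varrho\gtrsim\sqrt\nu/\E\,\tau_K(G)\asymp\lambda_K$.

Urysohn's inequality gives
\[
\varrho\lesssim\nu^{-1/2}\,\E\sup_{p\in\overline K}g(p)
\le\nu^{-1/2}\,\Gamma(\|x\|^{2d})\,\E\|g\|_K\lesssim\E\|g\|_K .
\]
By Lemma~\ref{all}, it remains to prove $\varrho\lesssim k^d$ for $K\in\{\Sigma_k,P_k\}$. Put
$R=Ck^dn^d$. By \eqref{l1}, $\overline K$ lies in the convex hull of the projections of the
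$2\nu+2$ points $\pm Rx^\alpha$. This hull is covered by at most $2^{2\nu+2}$ simplices, each of
volume at most $(2R)^\nu/\nu!$. Hence $\varrho\lesssim R/\sqrt\nu\asymp k^d$.
\end{proof}

\subsection{The random dense model of Nie and Demmel}

Let $\mathbf m_j(x)$ be the vector of monomials of degree at most $j$, and put
$N=\binom{n+d}d$. The dense test problems in \cite[Section~4.2.3]{ND} are
\begin{equation}\label{model}
f=\mathbf m_d(x)^{\top}(nI+BB^{\top})\,\mathbf m_d(x)+b^{\top}\mathbf m_{2d-1}(x),
\qquad B\in\re^{N\times N}.
\end{equation}
We take $B$ to have independent standard normal entries, and $b$ to be arbitrary.

\begin{thm}\label{wish}
Fix $d\ge2$, and let $f$ be given by \eqref{model} with standard normal $B$.
\begin{enumerate}
\item[(i)] The dense SOS bound is always finite. If $k\le cn$, then with high probability
$f^*_{\Sigma_k}=f^*_{\Sigma_k^{\lin}}=-\infty$.
\item[(ii)] If $k\le cn^{d/(2d-1)}$, then with high probability
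$f^*_{P_k}=f^*_{P_k^{\lin}}=-\infty$. If $k\ge Cn^{d/(2d-1)}$, then with high probability both
are finite.
\end{enumerate}
\end{thm}
\begin{proof}
The leading form of $f$ is
\[
F=n\sum_{|\alpha|=d}x^{2\alpha}+\sum_{l=1}^Np_l^2,\qquad p_l=\sum_{|\alpha|=d}B_{\alpha l}x^\alpha .
\]
The form $F-(n/d!)\|x\|^{2d}$ is SOS, so the dense bound is finite by Lemma~\ref{lead}.

{\it Failure.} Let $K$ be $\Sigma_k^{\lin}$ or $P_k^{\lin}$. The variables $\Gamma(p_l^2)$ are
independent, with mean $O(n^d)$ and variance $O(n^{2d})$. So $\Gamma(F)\lesssim n^{2d}$ with high
probability.

Take two disjoint sets of $\lfloor n/2\rfloor$ variables. Let $\mathcal I$ and $\mathcal J$ be their
families of $d$-subsets. Both have size $N_1\asymp n^d$, and $N_1\le N/4$. Let $B_{\mathcal I}$ and
$B_{\mathcal J}$ be the corresponding row submatrices of $B$. Write $B_{\mathcal I}=QO$, where $Q$ is
positive definite and $O$ has orthonormal rows. By (F1) and (F2), $Q\succeq\frac13\sqrt N\,I$
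with high probability. The matrix $\Xi=OB_{\mathcal J}^{\top}$ is standard Gaussian.

Define $Y(x^{I\cup J})=\Xi_{IJ}$ for $I\in\mathcal I$ and $J\in\mathcal J$, and let $Y$ vanish on all
other monomials. Up to a constant factor, $Y$ is distributed as $g$ with some entries set to
zero. By Lemma~\ref{all} and (F1), $\|Y\|_K\lesssim w+\sqrt{kn}$ with high probability. Also
\[
Y(F)=2\tr(\Xi^{\top}Q\,\Xi)+Z,
\]
where $Z$ collects the other ways of splitting $I\cup J$ into two $d$-sets $I',J'$. Such $I',J'$
lie outside $\mathcal I\cup\mathcal J$, so their rows are independent of $\Xi$. The inner products
$\langle B_{I'},B_{J'}\rangle$ are centered, have variance $N$, and are uncorrelated for distinct
unordered pairs. Thus $\E Z^2\lesssim n^{3d}$. With high probability,
\[
Y(F)\gtrsim\sqrt N\,N_1^2\asymp n^{5d/2}.
\]
If $F\in K$, then $Y(F)\le\|Y\|_K\Gamma(F)$, and hence $w+\sqrt{kn}\gtrsim n^{d/2}$. For small $c$,
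this is false in both stated ranges. So $F\notin K$, and Lemma~\ref{lead} applies.

{\it Finiteness in (ii).} Write $p_l=\langle\eta_l,x^{\otimes d}\rangle$, where $\eta_l$ has the
entries $B_{\alpha l}$ at nondecreasing index tuples and zeros elsewhere. Then $F-\E F$ is
represented by the tensor $\sum_l(\eta_l\otimes\eta_l-\E\,\eta_l\otimes\eta_l)$. Its value on $2d$
fixed unit vectors is a sum of $N$ independent centered variables with bounded subexponential
norms.

Use the partition in Theorem~\ref{part}. Since $\log n\le k\le N$, Bernstein's inequality
\cite{Ver}, (F3) and a union bound show that, with high probability, every block has norm
$O(\sqrt{Nk})$ as a $2d$-linear form. Lemma~\ref{dom} then gives
\[
\tau_{P_k}(F)\le\tau_{P_k}(\E F)+\tau_{P_k}(F-\E F)\le-\frac N{d!}+C\Big(\frac nk\Big)^d\sqrt{Nk}.
\]
This is negative once $k^{d-1/2}$ exceeds a large multiple of $n^{d/2}$. Apply Lemma~\ref{lead}.
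\end{proof}

The failure already occurs at the sizes tested in \cite{ND}.

\begin{exm}\label{small}
Let $d=2$, $k=4$ and $n\ge16$, with $B$ standard normal. Put $m=\binom n4$. We show that
\[
\Pr\big(f^*_{P_4}>-\infty\big)\le34/m<0.02 .
\]
Let $F_T$ be the coefficient of $x^T$ in the leading form $F$. Define $Y=1$ on the monomials
$x_i^4$ and $x_i^2x_j^2$, put $Y(x^T)=-\operatorname{sign}F_T$ for $|T|=4$, and let $Y=0$ on the other
monomials. On the variables of a block $T$, this functional averages over the points of
$\{\pm1\}^4$ with $x^T=-\operatorname{sign}F_T$. So a finite bound requires $Y(F)\ge0$.

The variable $F_T/2$ is the inner product of two independent standard Gaussian vectors in
$\re^{3N}$. Since $N\ge153$, we get $\E|F_T|\ge2\sqrt{2/\pi}\sqrt{3N-1}\ge2.76\sqrt N$. The monomials
on which $Y$ is set to $1$ contribute a mean of $\binom{n+1}2(n+N)\le1.03\,m\sqrt N$. Hence
$\E\,Y(F)\le-1.73\,m\sqrt N$.

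Let $M$ be the matrix $(Y(x^{\alpha+\alpha'}))_{|\alpha|=|\alpha'|=2}$. It satisfies
$\|M\|_F^2=6m+\binom n2+n^2\le6.21\,m$. The bounds with $1.03$ and $6.21$ hold at $n=16$, and the
corresponding ratios decrease with $n$. Almost everywhere, the gradient of $Y(F)$ with respect
to $B$ has norm at most $2\|M\|_F\|B\|$. The Gaussian Poincar\'e inequality and (F2) give
$\E\|B\|^2\le4N+1$, and then
\[
\operatorname{Var}Y(F)\le4\cdot6.21\,m\,(4N+1)\le100\,mN .
\]
Chebyshev's inequality yields $\Pr(Y(F)\ge0)\le100/(1.73^2\,m)\le34/m$.
\end{exm}

\begin{remark}
Since \cite{ND} does not give the distribution of $B$, this example does not contradict the
computations reported there. It shows that their success depends on the distribution or
scaling of $B$, and does not carry over to standard normal entries.
\end{remark}

\section{Conclusions and discussions}

For Gaussian forms of fixed degree $2d\ge4$, Table~\ref{tab} gives the order of the best bound
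obtainable from summations of small polynomials, for every block size $k\ge2d$. Once
$k^{d-1}\ge\log n$, SOS blocks of $k$ variables lose a factor of order $(n/k)^{d/2}$ against the
dense SOS relaxation. Free choice of coordinates improves this order only when
$k\ll n^{1/(d-1)}$. Nonnegative blocks reach the order of the dense SOS bound at
$k\asymp n^{d/(2d-1)}$. These conclusions concern random dense inputs and certificates without
multipliers. They do not limit the use of sparse relaxations on sparse inputs.

Some constants remain undetermined. Theorem~\ref{sharp} does not cover $k$ between
$(\log n)^{1/(2d-1)}$ and $(\log n)^{1/(d-1)}$, where the best certificates change from sign
patterns to eigenvectors. It also does not cover $k\gtrsim n/\log n$. It would be interesting to
know whether the threshold in Theorem~\ref{wish}(i) occurs at a limiting value of $k/n$.

\end{document}
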